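\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\Nmin}{N_{\mathrm{min}}}
\newcommand{\Nid}{N_{\mathrm{id}}}
\newcommand{\TV}{\mathrm{TV}}

\title{Global Minimization of Non-Convex Functions\\ is as Hard as Function Identification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lower bounds for non-convex optimization often rest on the idea that a method cannot find a global minimizer without identifying the function. We prove this for randomized adaptive methods on every convex symmetric class of Lipschitz functions in $d$ variables. The oracle may be exact or stochastic and may return derivatives of any order. If $n$ queries suffice for global minimization to accuracy $\epsilon$, then $\widetilde O(d^2/\delta^2)\,n$ queries suffice to recover the whole function with uniform error $(1+\delta)\epsilon$. The exponent of $d$ is optimal: we construct a class and an exact linear oracle for which minimization takes $O(\log d)$ queries and identification takes $\Omega(d^2/\log d)$. The equivalence is classical for deterministic methods. For randomized methods, which can be exponentially faster, the earlier general bound loses a factor $n^2$ in accuracy.
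\end{abstract}

\section{Introduction}

Models in machine learning are trained by randomized first order methods on non-convex objectives. To reach a global minimizer, such a method must rule out a deeper well in every part of the domain. Kesari and Honorio \cite{KH20} turned this observation into a claim: non-convex optimization is no easier than identifying the function. They argued for it on one family, with wells near the corners of a cube, under a coin tossing oracle. They left differentiable classes and second order information as open directions. In this work, we ask whether their claim is a general law.

For deterministic methods with exact answers, it is one. On every convex symmetric class, global optimization and uniform approximation have essentially the same complexity \cite{W84,Nov88} (see Section~\ref{sec:det}). Convexity here refers to the class and not to its members. Balls of H\"older, Sobolev, Barron and reproducing kernel Hilbert spaces all qualify.

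This theorem does not carry over to randomized methods, which can be exponentially faster on such classes \cite{Kun18}. Randomized lower bounds have mostly been proved one class at a time, by hiding a bump \cite{NY83,W89,WBS18}. For arbitrary classes, a recent theorem of Krieg \cite{Kri26} implies that a randomized minimizer with $n$ exact function values and error $\epsilon$ yields identification with error $O(n^2\epsilon)$. For functions bounded by one, this says nothing once $n\ge\epsilon^{-1/2}$ (see Section~\ref{sec:ran}).

We prove the law for randomized methods with almost no loss of accuracy. Let $\Nmin$ and $\Nid$ be the numbers of queries needed for minimization and identification. For Lipschitz classes in dimension $d$, Theorem~\ref{thm:main} gives
\[
 \Nid\big((1+\delta)\epsilon\big)\le \widetilde O(d^2/\delta^2)\cdot\Nmin(\epsilon).
\]
The factor $1+\delta$ matters, because halving $\epsilon$ can multiply either complexity by $2^d$. The proof hides the unknown function in a signed average of samples from its own posterior, and runs the minimizer on that average. Each run is forced to leak information at all points of the domain at once.

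The eigenvalue problem shows that a factor of about $d$ is unavoidable. Theorem~\ref{thm:sharp} shows that, over all linear oracles, the worst factor is in fact $d^2$ up to logarithms.

\section{Preliminaries}

In this section, we define the oracle model, the two tasks, and the classes to which our results apply.

\subsection{Notation}
We write $\|g\|$ for the supremum norm on the domain $\cD$, $\TV$ for total variation distance, and $z_+=\max(z,0)$. Logarithms are natural unless a base is shown. The letter $C$ denotes universal constants.

\subsection{Oracles and methods}

\begin{definition}
A \emph{problem} is a set $\cU$ of instances. Each $u\in\cU$ has an objective $g_u:\cD\to[-R,R]$ and an oracle, which answers a query $q$ with a fresh draw from a distribution $\phi_u(\cdot\mid q)$.
\end{definition}

Queries and answers lie in Polish spaces. A \emph{method} chooses each query, and finally its output, as a measurable function of a random seed and the earlier answers. Only queries are counted. A \emph{prior} is a random instance $u$, defined on a standard Borel probability space, such that $g_u(x)$ is measurable for each $x$ and $\phi_u(\cdot\mid q)$ is jointly measurable. Posteriors are regular conditional distributions on that space.

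\subsection{Minimization and identification in the oracle model}

\begin{definition}
$\Nmin(\epsilon)$ is the least $n$ such that some method with $n$ queries outputs a point $\hat x$ and a number $\hat v$ satisfying
\[
 \Prob\big[g_u(\hat x)\le\hat v\le\inf g_u+\epsilon\big]\ge 2/3\qquad\text{for every }u\in\cU .
\]
\end{definition}

Asking for $\hat v$ costs one extra query if the oracle returns exact values. If it returns unbiased values of variance $\sigma^2$, and $\hat x$ is $\epsilon$-optimal with probability $3/4$, then $\lceil48\sigma^2/\zeta^2\rceil$ extra queries give accuracy $\epsilon+\zeta$ by Chebyshev's inequality.

\begin{definition}
$\Nid(r)$ is the least $n$ such that, for every prior, some method with $n$ queries outputs a function $\hat g$ with $\Prob[\|\hat g-g_u\|\le r]\ge2/3$. The worst case version $\Nid^*(r)$ requires one method that achieves this for every $u\in\cU$.
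\end{definition}

Clearly $\Nid\le\Nid^*$. Taking a near minimizer $\hat x$ of $\hat g$ and $\hat v=\hat g(\hat x)+r$ gives
\begin{equation}\label{eq:easy}
 \Nmin(\epsilon)\le\Nid^*(r)\qquad\text{for all }\epsilon>2r .
\end{equation}
Our subject is the reverse inequality.

\subsection{Function classes of interest}

\begin{definition}\label{def:closed}
A problem is \emph{closed under signed averages} if, for all $u_1,\dots,u_K\in\cU$ and $s\in\{-1,1\}^K$, there is an instance with the following two properties. Its objective is $\frac1K\sum_i s_ig_{u_i}$. Its answer to a query $q$ can be generated from independent answers of $u_1,\dots,u_K$ to $q$, by a measurable randomized rule that depends only on $K$, $s$ and $q$.
\end{definition}

The standard models have this property.
\begin{itemize}
\item \emph{Exact linear oracles.} Here $\cU$ is a convex symmetric subset of a vector space, and both $g_u$ and the answer to each query are linear in $u$. Values, gradients, Hessians and Fourier coefficients are examples. The rule takes the signed average of the answers.
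\item \emph{Linear oracles with Gaussian noise} of variance $\sigma^2$. The rule takes the signed average and adds noise of variance $\sigma^2(1-1/K)$.
\item \emph{Stochastic first order oracles}, as in \cite{ABRW12,KH20}. An instance is a differentiable function from a convex symmetric class, together with any oracle whose value and gradient are unbiased and obey a given second moment bound. Signed averages of answers preserve these conditions.
\end{itemize}

A finite set $\cX\subset\cD$ is a \emph{$\tau$-net} if each $x\in\cD$ has a representative $x'\in\cX$ with $|g_u(x)-g_u(x')|\le\tau$ for all $u$. For $L$-Lipschitz objectives on a subset of the unit ball of a $d$-dimensional normed space, the usual volume bound gives a $\tau$-net with at most $(1+2L/\tau)^d$ points.

\section{Problem Formulation}

In this section, we first turn a minimization method into an experiment on the unknown function. We show that the experiment is informative everywhere, and that repeating it identifies the function. We then construct a class on which the number of repetitions is nearly optimal.

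In Sections~\ref{sec:hide}--\ref{sec:repeat}, the problem is closed under signed averages, $\cM$ is a method attaining $n=\Nmin(\epsilon)$, $\cX$ is a $\tau$-net, and $m=\log(12|\cX|)$. We say that $u$ is \emph{within $\rho$ of} $f\in\R^{\cX}$ if $|g_u(x)-f(x)|\le\rho$ for all $x\in\cX$.

\subsection{Hiding the function in a signed average}\label{sec:hide}

Let the unknown instance $u$ have law $\pi$, and let $K\ge2$ be a power of two. One \emph{round} consists of the following steps.
\begin{enumerate}
\item Pick $I$ uniformly from $\{1,\dots,K\}$ and set $u_I=u$. Draw the other $u_i$ independently from $\pi$.
\item Run $\cM$ on the instance with objective
\[
 h=\frac1K\Big(\sum_{i\le K/2}g_{u_i}-\sum_{i>K/2}g_{u_i}\Big).
\]
Each query is put to all $K$ instances, and the answers are combined as in Definition~\ref{def:closed}. The true oracle answers for $u_I$. The other answers are simulated.
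\item Record $I$ and the transcript $\Pi$, which contains all $Kn$ answers and the random seeds of $\cM$ and of the combining rule. Let $\pi'$ be the law of $u$ given $(I,\Pi)$.
\end{enumerate}
A round costs $n$ queries. The instances $u_1,\dots,u_K$ are independent with law $\pi$, and $(u_1,\dots,u_K,\Pi)$ is independent of $I$.

The next lemma says that a transcript which detects a change in all the instances must be sensitive to changes in single instances. It is Jayram's inequality from multiparty communication complexity \cite{Jay09}. Appendix~\ref{app:jay} gives the proof in our setting.

\begin{lemma}\label{lem:jay}
Let $E_1,\dots,E_K$ be events of positive $\pi$-probability, and put $L_i=\Prob[u_i\in E_i\mid\Pi]/\pi(E_i)$. Let $P_0$ be the law of $\Pi$, and let $P_1$ be its law given that $u_i\in E_i$ for all $i$. Then
\[
 \sum_{i=1}^K\big(1-\E\sqrt{L_i}\big)\ge\tfrac18\,\TV(P_0,P_1)^2 .
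\]
\end{lemma}

\subsection{Minimizing well leaks information at every point}

Typically $h$ is nearly zero everywhere. If, however, the first half of the instances were all low at some point $x$ and the second half were all high, then $h$ would have a deep well at $x$. This event may be extremely unlikely, but $\cM$ must notice it, because $\cM$ is correct on every instance.

\begin{lemma}\label{lem:leak}
Suppose that $\pi$-almost every $u$ is within $\rho$ of $f$. Let $\tau\le\eta\le\rho$, $K\ge2m(\rho/\eta)^2$ and $r=\epsilon+2\eta$. For any $x\in\cX$ and $t\in\R$, the events
\[
 A=\{g_u(x)<t-r\},\qquad B=\{g_u(x)>t+r\}
\]
satisfy
\[
 \E\big[(\pi'(A)\pi'(B))^{1/4}\big]\le\Big(1-\frac1{256K}\Big)(\pi(A)\pi(B))^{1/4}.
\]
\end{lemma}

\begin{proof}
We may assume $\pi(A)\pi(B)>0$, since otherwise both sides vanish. Use Lemma~\ref{lem:jay} with $E_i=A$ for $i\le K/2$ and $E_i=B$ for $i>K/2$.

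First consider $P_0$. For $y\in\cX$, the variable $h(y)$ has mean zero. It is a sum of $K$ independent terms, each in an interval of length $2\rho/K$. Hoeffding's inequality gives
\[
 \Prob\Big[\min_{y\in\cX}h(y)<-\eta\Big]\le|\cX|\,e^{-K\eta^2/(2\rho^2)}\le\frac1{12}.
\]
Outside this event, $\inf h\ge-\eta-\tau\ge-2\eta$. When $\cM$ succeeds, $\hat v\ge\inf h$. Hence $P_0[\hat v<-2\eta]\le\frac13+\frac1{12}$.

Under $P_1$ we have $h(x)<-r$. When $\cM$ succeeds, $\hat v<-r+\epsilon=-2\eta$. Hence $P_1[\hat v<-2\eta]\ge\frac23$. It follows that $\TV(P_0,P_1)\ge\frac14$, so
\begin{equation}\label{eq:sum}
 \sum_i\big(1-\E\sqrt{L_i}\big)\ge\frac1{128}.
\end{equation}

Now condition on $I=i$. One of the ratios $\pi'(A)/\pi(A)$ and $\pi'(B)/\pi(B)$ equals $L_i$. Call the other $L_i'$. It has mean one, so
\[
 \E(L_iL_i')^{1/4}\le\tfrac12\E\sqrt{L_i}+\tfrac12\E\sqrt{L_i'}\le1-\tfrac12\big(1-\E\sqrt{L_i}\big).
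\]
Averaging over $i$ and using \eqref{eq:sum} completes the proof.
\end{proof}

The round does not depend on $x$ or $t$. Thus one run of $\cM$ makes progress on every point and every threshold together.

\subsection{Repeated leaks identify the function}\label{sec:repeat}

\begin{lemma}\label{lem:stage}
Suppose that $\pi$-almost every $u$ is within $\rho$ of $f$. Let $\tau\le\eta\le\rho$ and $0<\gamma<1$. There is a method with at most
\[
 C\,n\,m\,(\rho/\eta)^2\Big(m+\log\frac{\rho}{\eta\gamma}\Big)
\]
queries that outputs $f'\in\R^\cX$ such that $u$ is within $\epsilon+\frac52\eta$ of $f'$ with probability at least $1-\gamma$.
\end{lemma}

\begin{proof}
Let $K$ be the least power of two with $K\ge2m(\rho/\eta)^2$. Perform
\[
 T=\Big\lceil256K\log\frac{2\rho|\cX|}{\eta\gamma}\Big\rceil
\]
rounds, each using the current posterior as its prior. Let $\pi_T$ be the final posterior. Almost surely, every posterior is concentrated on instances within $\rho$ of $f$, so Lemma~\ref{lem:leak} applies in every round.

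For $x\in\cX$, take thresholds $t_j=f(x)-\rho+j\eta$ for $0\le j\le j^*=\lceil2\rho/\eta\rceil$. Let $A_{x,j}$ and $B_{x,j}$ be the events of Lemma~\ref{lem:leak} at $(x,t_j)$. We \emph{reject} $A_{x,0}$ and $B_{x,j^*}$, which have probability zero. For $0<j<j^*$, we reject whichever of the two events has smaller $\pi_T$-probability, breaking ties arbitrarily. The probability that $u$ lies in the event rejected at $(x,j)$ is
\[
 \E\min\{\pi_T(A_{x,j}),\pi_T(B_{x,j})\}\le\E\big(\pi_T(A_{x,j})\pi_T(B_{x,j})\big)^{1/4}\le e^{-T/(256K)}.
\]
There are at most $2\rho|\cX|/\eta$ such pairs $(x,j)$. So with probability at least $1-\gamma$, the instance $u$ lies in no rejected event.

For each $x$ there is a $j$ such that $A_{x,j}$ and $B_{x,j+1}$ are both rejected. Set $f'(x)=t_j+\eta/2$. If $u$ lies in neither event, then $t_j-r\le g_u(x)\le t_j+\eta+r$. This gives $|g_u(x)-f'(x)|\le\epsilon+\frac52\eta$.
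\end{proof}

This method depends on the prior. To remove that dependence, call a problem \emph{compact} if $\cU$ is a compact metric space, $g_u(x)$ is continuous in $u$ for each $x$, and $\phi_u(\cdot\mid q)$ is weakly continuous in $(u,q)$. For example, a compact subset of $C^s([0,1]^d)$ with an oracle of order $s$, exact or with Gaussian noise, is a compact problem.

\begin{lemma}\label{lem:minimax}
Consider a compact problem and a continuous payoff $\theta:\cU\times\R^\cX\to[0,1]$. Suppose that for every prior, some method with $N$ queries outputs $f$ with $\E\theta(u,f)\ge3/4$. Then one method with $N$ queries has $\E\theta(u,f)>2/3$ for every $u$.
\end{lemma}

The proof is in Appendix~\ref{app:minimax}.

\subsection{Constructing a class with a quadratic gap}\label{sec:hard}

Lemma~\ref{lem:stage} pays the factor $m$ twice. The first factor arises because the leak is shared among about $m$ instances. The second comes from the union bound over $\cX$. We now build a problem in which both losses occur.

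Let $k$ be a large power of two, and let $\F$ be the field with $k^9$ elements. Put $J=k^5$. Let $\cC\subset\F^J$ be the Reed--Solomon code given by the polynomials of degree less than $k^3$. Distinct codewords agree in fewer than $k^3$ positions. Any $k^3$ letters of a uniform codeword are independent and uniform. Put $T=\lfloor k^2\log k/10\rfloor$.

\begin{lemma}\label{lem:sets}
For large $k$, there are sets $S_1,\dots,S_{k^8}\subset\cC$ with the following properties.
\begin{enumerate}
\item[(a)] For a uniform index $l$ and all codewords $c\ne c'$,
\[
 \big|\Prob[c\in S_l]-1/k\big|\le1/k^2,\qquad \Prob[c,c'\in S_l]\le2/k^2 .
\]
\item[(b)] Prescribe letters at $i\le T+1$ distinct positions, and choose $i'\le T$ distinct indices $l$. The number of codewords that have these letters and lie in none of the chosen $S_l$ is $(1-1/k)^{i'}|\F|^{k^3-i}$, up to relative error $1/(10k)$.
\end{enumerate}
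\end{lemma}

Random sets have these properties (Appendix~\ref{app:sets}).

A \emph{block} is a vector $a\in\R^{\cC}$ with $\sum_c|a_c|\le1$. Its marginal at position $j$ is $a[j,y]=\sum_{c:\,c_j=y}a_c$, for $y\in\F$. An instance is a list $u=(a^1,\dots,a^M)$ of $M=k^k$ blocks. A point of the domain is a triple $(b,j,s)$, where $b\le M$, $j\le J$, and $s:\F\to\{-1,0,1\}$ has at most $k$ nonzero values. The objective is
\[
 g_u(b,j,s)=\sum_{y\in\F}s(y)\,a^b[j,y]\in[-1,1].
\]
Let $\nu_j(a)$ be the sum of the $k$ largest of the numbers $|a[j,y]|$. Then $\min_sg_u(b,j,s)=-\nu_j(a^b)$.

One query selects, for each block $a$, one of the following operations, and returns all $M$ results.
\begin{itemize}
\item $\mathrm{Read}(j)$ returns the marginal $(a[j,y])_{y\in\F}$.
\item $\mathrm{Sample}(l)$ returns $(a_c)_{c\in S_l}$.
\item $\mathrm{Match}(y_1,\dots,y_J)$ returns $(a[j,y_j])_{j\le J}$.
\end{itemize}
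This is an exact linear oracle on a convex symmetric set, and the problem is compact.

\subsection{Upper and lower bounds for this class}

If much of a block's mass sits on a few codewords, a random position is good enough. Otherwise $\mathrm{Sample}$ sees a representative part of the block, and $\mathrm{Match}$ compares all positions at once.

\begin{lemma}\label{lem:easy}
The problem of Section~\ref{sec:hard} has $\Nmin(3/4)=O(\log k)$.
\end{lemma}

\begin{proof}
In each block, the method reads two positions: a uniform one, and a position $\hat\jmath$ defined below. It outputs the best point $(b,j,s)$ among the positions read, together with its exact value. It therefore suffices to consider one fixed block $a$ that contains a global minimizer. We show that, with probability at least $2/3$, one of its two positions has $\nu_j(a)\ge\max_{j'}\nu_{j'}(a)-3/4$.

Call $c$ \emph{heavy} if $|a_c|>1/k$, and \emph{light} otherwise. There are fewer than $k$ heavy codewords. Let $w=\sum_{c\text{ heavy}}|a_c|$.

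\emph{Case 1: $w\ge1/3$.} For a uniform $j$, let $Z$ be the sum of $|a_c|$ over the codewords $c$ that share their $j$th letter with a heavy codeword other than $c$. Then $\E Z\le k\cdot k^3/J=1/k$. Summing $|a[j,y]|$ over the letters $y$ used by exactly one heavy codeword gives $\nu_j(a)\ge w-Z$. By Markov's inequality, $\nu_j(a)\ge1/4$ with probability at least $1-12/k$. This is enough, because every $\nu_{j'}(a)\le1$.

\emph{Case 2: $w<1/3$.} For $\lambda\ge0$, let $\chi_\lambda(z)=(|z|-\lambda)_+/z\in[-1,1]$, with $\chi_\lambda(0)=0$. We have
\[
 \nu_j(a)=\min_{\lambda\ge0}\Big\{k\lambda+\sum_y(|a[j,y]|-\lambda)_+\Big\}
 =\min_{\lambda\ge0}\Big\{k\lambda+\sum_ca_c\,\chi_\lambda(a[j,c_j])\Big\}.
\]
The minimum is attained at the $k$th largest $|a[j,y]|$, which is at most $1/k$. Restricting $\lambda$ to $\Lambda=\{i/(100k):0\le i\le100\}$ raises the minimum by at most $0.01$. Dropping the heavy codewords changes the last sum by at most $w$. What remains is
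\[
 F_{j,\lambda}=\sum_{c\text{ light}}a_c\,\chi_\lambda(a[j,c_j]).
\]

Two operations give an estimate of every $F_{j,\lambda}$. Call $\mathrm{Sample}(l)$ for a uniform $l$, and compute $W=k\sum_{c\in S_l,\ c\text{ light}}|a_c|$. If $W=0$, set all estimates to zero. Otherwise draw a light $c\in S_l$ with probability $k|a_c|/W$, call $\mathrm{Match}(c)$, and set
\[
 Y_{j,\lambda}=W\operatorname{sign}(a_c)\,\chi_\lambda(a[j,c_j]).
\]
By Lemma~\ref{lem:sets}(a), $|\E Y_{j,\lambda}-F_{j,\lambda}|\le1/k$ and
\[
 \E Y_{j,\lambda}^2\le\E W^2\le k^2\Big(\frac2k\sum_{c\text{ light}}a_c^2+\frac2{k^2}\Big)\le4 .
\]
Take the median of $O(\log k)$ means, each of $O(1)$ independent copies. With probability at least $2/3$, this gives estimates with $|\hat F_{j,\lambda}-F_{j,\lambda}|\le0.02$ for all $101J$ pairs $(j,\lambda)$.

On that event, $\hat\nu_j=\min_{\lambda\in\Lambda}\{k\lambda+\hat F_{j,\lambda}\}$ differs from $\nu_j(a)$ by at most $w+0.03$. Let $\hat\jmath$ maximize $\hat\nu_j$. Then $\nu_{\hat\jmath}(a)$ is within $2w+0.06<3/4$ of the maximum.
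\end{proof}

Identification is hard when each block is a single codeword. Minimization is trivial on these instances, but an operation has only an $O(1/k)$ chance of revealing more than one letter.

\begin{lemma}\label{lem:hard}
For large $k$, the problem of Section~\ref{sec:hard} has $\Nid(r)>T$ for every $r<1$.
\end{lemma}

\begin{proof}
Let each block be the unit vector at an independent uniform codeword. Two distinct instances of this form differ in some block and position, so their objectives are at distance $2$. Identification with error $r<1$ therefore determines all $M$ codewords. By fixing the seed, we may assume that the method is deterministic.

First consider one block, with codeword $c$, and $T$ operations. We call certain steps \emph{quiet}. A $\mathrm{Read}$ is always quiet. $\mathrm{Sample}(l)$ is quiet if $c\notin S_l$. $\mathrm{Match}(y)$ is quiet if $c_j\ne y_j$ at every position $j$ not yet read.

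Suppose that all steps so far were quiet. Then $c$ is uniform on the set $A$ of codewords consistent with the answers. Let $A_0\supset A$ be the set of codewords that have the letters read so far and avoid the sampled sets. By Lemma~\ref{lem:sets}(b), a given letter at an unread position occurs in at most a $2/|\F|$ fraction of $A_0$. The set $A$ is obtained from $A_0$ by excluding at most $TJ$ such letters. Hence
\[
 |A|\ge(1-2TJ/|\F|)\,|A_0|\ge|A_0|/2\ge2 .
\]
If a step remains, Lemma~\ref{lem:sets}(b) also shows that a new set $S_l$ contains at most a $2/k$ fraction of $A_0$. So the next step fails to be quiet with probability at most $\max(4/k,\,4J/|\F|)=4/k$. Consequently, every method misnames $c$ with probability at least
\[
 \tfrac12(1-4/k)^T\ge\tfrac12e^{-5T/k}\ge\tfrac12k^{-k/2}.
\]

Now consider all the blocks. Let $V_i(A)$ be the best probability of naming a uniform element of $A$ with $i$ operations. Given the past, the $M$ codewords are independent and uniform on sets $A_1,\dots,A_M$. The next query refines these sets independently to sets $A_b'$, and $\E V_{i-1}(A_b')\le V_i(A_b)$. Thus $\prod_bV_i(A_b)$, with $i$ the number of remaining queries, is a supermartingale. The probability of naming all the codewords is at most
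\[
 V_T(\cC)^M\le\big(1-\tfrac12k^{-k/2}\big)^{k^k}<2/3 .\qedhere
\]
\end{proof}

\section{Main Theorems and Proofs}

In this section, we prove the equivalence and its optimality, and then derive lower bounds for minimization.

\begin{theorem}\label{thm:main}
Consider a problem closed under signed averages. Let $0<\epsilon\le R$ and $0<\delta\le1/4$, and let $\cX$ be a $(\delta\epsilon/4)$-net. Put $m=\log(12|\cX|)$ and $\ell=1+\lceil\log_2(R/\epsilon)\rceil$. Then
\[
 \Nid\big((1+\delta)\epsilon\big)\le\Gamma\cdot\Nmin(\epsilon),\qquad
 \Gamma=C\,(\ell+\delta^{-2})\,m\,\big(m+\log(\ell/\delta)\big).
\]
If the problem is compact, the same bound holds for $\Nid^*$. For $L$-Lipschitz objectives on a subset of the unit ball of a $d$-dimensional normed space, with $R\le L$, one can take
\[
 \Gamma\le C\,\delta^{-2}d^2\log^3\frac{L}{\delta\epsilon}.
\]
\end{theorem}

\begin{proof}
Fix a prior, and put $\tau=\delta\epsilon/4$ and $\gamma=1/(4\ell)$. Start with $f=0$ and the least radius $\rho=2^j\cdot4\epsilon$, $j\ge0$, that is at least $R$.

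While $\rho>4\epsilon$, apply Lemma~\ref{lem:stage} with $\eta=\rho/10$. Since $\epsilon+\rho/4\le\rho/2$, the event $G$ that $u$ is within $\rho/2$ of the output $f'$ has probability at least $1-\gamma$. Continue with center $f'$, radius $\rho/2$, and the posterior conditioned on $G$ as the new prior. This is the law of $u$ given the data and the success of all stages so far. If $G$ has posterior probability zero, stop with any output.

When $\rho=4\epsilon$, apply Lemma~\ref{lem:stage} once more, with $\eta=\tau$. There are at most $\ell$ stages. So with probability at least $3/4$, the instance $u$ is within $\epsilon+\frac52\tau$ of the final output $f$. The ratio $\rho/\eta$ is $16/\delta$ in the last stage and $10$ in the others, so the total cost is at most $\Gamma\Nmin(\epsilon)$.

Define $\hat g(x)=f(x')$, where $x'$ is the representative of $x$. If $u$ is within $\epsilon+3\tau$ of $f$, then $\|\hat g-g_u\|\le\epsilon+4\tau=(1+\delta)\epsilon$. This proves the bound on $\Nid$.

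For a compact problem, apply Lemma~\ref{lem:minimax}. Take a payoff that is a continuous function of $\max_{\cX}|g_u-f|$, equal to $1$ up to $\epsilon+\frac52\tau$ and to $0$ from $\epsilon+3\tau$ on. The last claim follows from $|\cX|\le(1+8L/(\delta\epsilon))^d$.
\end{proof}

Together with \eqref{eq:easy}, the theorem has two consequences for compact Lipschitz problems closed under signed averages. As $d$ grows, with $\log L$ polynomial in $d$, minimization takes $\mathrm{poly}(d,1/\epsilon)$ queries if and only if identification does. For fixed $d$, the two complexities have the same exponent in $1/\epsilon$.

The theorem also reconstructs the set of minimizers, which is the task considered in \cite{KH20}. With $r=(1+\delta)\epsilon$, the set $\{x:\hat g(x)\le\min\hat g+2r\}$ contains every global minimizer, and all its points are $4r$-optimal.

\begin{theorem}\label{thm:sharp}
For every large $d$, there is a compact problem with an exact linear oracle such that
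\[
 \Nmin(3/4)=O(\log d)\qquad\text{and}\qquad\Nid(r)=\Omega(d^2/\log d)\quad\text{for all }r<1 .
\]
Its objectives map $[0,1]^d$ to $[-1,1]$ and are $2$-Lipschitz in the $\ell_\infty$ norm. Hence, for each fixed $\delta\le1/4$, the factor $d^2$ in Theorem~\ref{thm:main} is optimal up to $O(\log^2d)$.
\end{theorem}

\begin{proof}
The domain in Section~\ref{sec:hard} has between $k^k$ and $k^kJ(2|\F|+1)^k$ points. Take the largest power of two $k$ for which it has at most $2^d$ points. Then $d=\Theta(k\log k)$. Identify the points with distinct corners $z$ of the cube, and extend each objective by
\[
 g_u(x)=\sum_zg_u(z)\,\big(1-2\|x-z\|_\infty\big)_+ .
\]
At most one term is nonzero at any $x$. So the extension is $2$-Lipschitz, is linear in $u$, and preserves uniform distances. It also preserves the minimum, which is at most zero. Lemmas~\ref{lem:easy} and~\ref{lem:hard} give the two bounds. The last claim holds because $\frac34(1+\delta)<1$.
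\end{proof}

By Theorem~\ref{thm:main}, any lower bound for identification that is proved with a prior becomes a lower bound for minimization. We give two examples. The first applies Fano's inequality to an arbitrary packing, with no condition on where the minimizers lie.

\begin{corollary}\label{cor:fano}
In the setting of Theorem~\ref{thm:main}, suppose that each answer consists of $p$ linear measurements, bounded by $B$ in absolute value, plus independent $\mathcal N(0,\sigma^2)$ noise. If there are $P$ objectives at pairwise distance more than $2(1+\delta)\epsilon$, then
\[
 \Nmin(\epsilon)\ge\frac{\frac43\log P-2\log2}{\Gamma\,p\log(1+B^2/\sigma^2)} .
\]
\end{corollary}

\begin{proof}
Take the uniform prior on the $P$ instances. Identification names the instance with probability at least $2/3$. By Fano's inequality, this needs mutual information at least $\frac23\log P-\log2$. Given the past, each answer carries at most $\frac p2\log(1+B^2/\sigma^2)$, the capacity of the Gaussian channel. Now apply Theorem~\ref{thm:main}.
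\end{proof}

The noise level enters only through a logarithm, so the bound remains useful when $\sigma$ is exponentially small in $d$. The second example needs no noise at all.

\begin{corollary}\label{cor:dim}
Suppose that a convex symmetric class of functions contains the unit ball, in the supremum norm, of a $D$-dimensional space. Suppose that each query returns $p$ exact linear measurements of the function. Let $\epsilon=1-4\delta$, with $0<\delta<1/4$ and $D\ge4/\delta^2$. Then, with $\Gamma$ as in Theorem~\ref{thm:main},
\[
 \Nid(1-3\delta)>\frac{\delta D}{p}\qquad\text{and}\qquad\Nmin(\epsilon)>\frac{\delta D}{p\,\Gamma}.
\]
\end{corollary}

The first inequality is proved in Appendix~\ref{app:dim}. It is a version of the Bernstein number bound for Monte Carlo approximation \cite{Kun16} that holds for every accuracy below one. The second follows because $(1+\delta)\epsilon\le1-3\delta$.

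For instance, take the multilinear polynomials bounded by one on $[-1,1]^d$. All their partial derivatives are bounded by one, and no nonzero member vanishes on an open set. Here $D=2^d$, and an oracle of order $s$ has $p=\sum_{i\le s}\binom di$. So for every fixed $\epsilon<1$, randomized minimization needs $2^{\Omega(d)}$ queries, even with exact derivatives of all orders up to $0.49d$.

\section{Discussion}

\subsection{Comparison with deterministic methods \cite{W84,Nov88}}\label{sec:det}

The classical argument runs the minimizer on the zero function. If $g$ gives zero answers to the same queries, then $\inf g\ge-\epsilon$, and likewise for $-g$. So any two functions with equal answers are within $2\epsilon$ of each other.

For a randomized method, the function $g$ in this argument would depend on the seed, and the conclusion is false. On the Euclidean unit ball of $\R^{2^d}$ with linear measurements, uniform approximation takes $\Omega(2^d)$ deterministic queries but only $O(d/\epsilon^2)$ randomized ones \cite[Example~2.2]{Kun18}. Adaptivity can also help randomized methods \cite{KNU24}. Theorem~\ref{thm:main} shows that the equivalence of the two tasks survives, provided that identification may also be randomized and adaptive.

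\subsection{Comparison with general randomized bounds \cite{Kri26}}\label{sec:ran}

Krieg studies optimization from exact function values on convex symmetric classes. Using Bernstein widths, he shows that the best deterministic error with $8n-1$ values is at most $Cn^2$ times the best randomized error with $n$ values. Combined with Section~\ref{sec:det}, this gives identification with $O(n)$ values and error $O(n^2\epsilon)$. It is the closest earlier statement that we know for arbitrary classes.

He also shows that, for computing the optimal value, a loss of about $n^{3/2}$ can occur however many values the deterministic method uses. A general comparison through deterministic methods therefore has to lose accuracy. His bound needs no net. Ours needs one, but loses only $1+\delta$ in accuracy and also covers derivatives and noise.

\subsection{Comparison with identification in a packing \cite{ABRW12,RR11,KH20}}

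Lower bounds in stochastic optimization usually construct a finite family in which no output is good for two members \cite{ABRW12,RR11}. The output then names the member. Kesari and Honorio follow this plan, and make the output large enough by measuring error over a whole set of points. A single point of $\cX$ carries only $\log|\cX|$ nats, whereas identification may need exponentially many. Our reduction takes its information from the transcript instead. Indeed, it never uses $\hat x$.

Several tools come from elsewhere. The product structure of transcripts and the use of Hellinger distance are from the analysis of set disjointness \cite{BJKS04,Jay09}, and were applied to distributed estimation in \cite{BGMNW16}. Turning a distinguisher into a learner is also the theme of learning by refutation \cite{Vad17,KL18}, where the data are random examples. The estimator in Lemma~\ref{lem:easy} combines sampling with evaluation, as in \cite{CR14}. The last step of Lemma~\ref{lem:hard} is the product theorem for decision forests \cite{NRS99}.

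\subsection{Role of the assumptions}

Neither symmetry nor convexity of the class can be dropped. Consider the $2$-Lipschitz functions from $([0,1]^d,\ell_\infty)$ to $[-1,1]$, with exact values and gradients, and fix two corners $z,z'$. The subclass with $g(z)=-1$ is convex, and the subclass with $g(z)=-g(z')\in\{-1,1\}$ is symmetric. Both can be minimized with at most one query. In both, identification must learn an independent sign at each remaining corner.

A factor close to $d$ is needed even for the ordinary first order oracle. Take $g(x)=x^\top Ax$ on the Euclidean unit ball, with $A$ symmetric of operator norm at most one. For fixed $\epsilon$, the power method with a random start minimizes $g$ in $O(\log d)$ queries \cite{KW92}. Identification needs $\Omega(d)$ queries by Corollary~\ref{cor:dim}.

\section{Conclusion}

On convex symmetric classes, randomized global minimization and identification of the whole function have the same query complexity, up to a factor $\widetilde O(d^2)$ and a constant factor in accuracy. Over all linear oracles, the exponent $2$ is optimal. The reduction samples from posteriors, so it bounds queries and not computation.

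Two questions remain open. The oracle in Theorem~\ref{thm:sharp} returns very long vectors, and for the ordinary first order oracle we only know that the optimal exponent lies between $1$ and $2$. We also do not know whether the exponent drops when identification is allowed an error that is a large multiple of $\epsilon$.

\appendix
\section{Detailed Proofs}

\subsection{Proof of Lemma~\ref{lem:jay}}\label{app:jay}

\begin{proof}
We first check that $u_1,\dots,u_K$ are independent given $\Pi$. They are independent given the seeds. Suppose that they are independent given the seeds and the answers so far. The next query is then fixed, and the $K$ pairs consisting of $u_i$ and its next answer are independent. Conditioning each pair on its answer preserves independence. The claim follows by induction.

By Bayes' rule, the law of $\Pi$ given that $u_i\in E_i$ for all $i\in S$ has density $\prod_{i\in S}L_i$ with respect to $P_0$. So $\xi_S=\prod_{i\in S}\sqrt{L_i}$ is a unit vector in $L^2(P_0)$. Put
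\[
 H(S)=1-\E\xi_S=\tfrac12\|\xi_S-1\|_2^2 .
\]
For disjoint $S$ and $S'$, we have $\frac12\|\xi_S-\xi_{S'}\|_2^2=1-\E\xi_{S\cup S'}=H(S\cup S')$.

Any $l$ vectors satisfy $\sum_{a<b}\|v_a-v_b\|_2^2\le l\sum_a\|v_a-1\|_2^2$. Hence, for a partition $S_1,\dots,S_l$ of $\{1,\dots,K\}$,
\[
 \sum_{a<b}H(S_a\cup S_b)\le l\sum_aH(S_a).
\]
For even $l$, a uniform perfect matching of the parts contains each pair with probability $1/(l-1)$. So the parts can be merged in pairs while multiplying the sum of $H$ by at most $l/(l-1)$. Starting from singletons, we obtain
\[
 H(\{1,\dots,K\})\le\prod_{j\ge1}(1-2^{-j})^{-1}\sum_iH(\{i\})\le4\sum_iH(\{i\}).
\]
The standard inequality $\TV(P_0,P_1)^2\le2H(\{1,\dots,K\})$ completes the proof.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:minimax}}\label{app:minimax}

\begin{proof}
A history consists of the seed in $[0,1]$ and the past queries and answers. Call a rule for choosing a query, or the output, \emph{simple} if it draws from a finite set with probabilities that are continuous in the history. If all the rules of a method are simple, weak continuity of the oracle makes its expected payoff continuous in $u$.

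Fix a Borel prior on $\cU$ and a method. We replace the rules by simple ones, from last to first, with arbitrarily small loss of expected payoff. Suppose that all later rules are already simple. Then the expected payoff, given the instance, the history and the current choice, is bounded and jointly continuous. Round the current choice to the nearest of the first $l$ points of a dense sequence. By dominated convergence, the loss tends to zero as $l\to\infty$. The rounded rule is a measurable map from histories to the probability simplex in $\R^l$. Continuous maps into this simplex are dense among such maps, in $L^1$ of the law of the history. This gives the required simple rule.

Let $\mathcal K\subset C(\cU)$ be the convex set of payoff functions of finite mixtures of simple methods with $N$ queries. Suppose that $\mathcal K$ misses the open convex set $\{\psi:\min\psi>2/3\}$. The Hahn--Banach and Riesz theorems then give a Borel prior under which every member of $\mathcal K$ has mean at most $2/3$. But the preceding paragraph gives members with mean arbitrarily close to $3/4$ or larger. This is a contradiction.
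\end{proof}

\subsection{Proof of Lemma~\ref{lem:sets}}\label{app:sets}

\begin{proof}
Put each codeword in each set independently with probability $1/k$.

Each condition in (a) allows a deviation of $k^{-2}$ in an average of $k^8$ independent indicators. By Hoeffding's inequality, it fails with probability at most $2e^{-2k^4}$. There are $\exp(O(k^3\log k))$ such conditions.

Each count in (b) is binomial with the stated mean, which exceeds $2^{k^3}$ for large $k$. By Chernoff's bound, the condition fails with probability at most $2\exp(-2^{k^3}/(300k^2))$. There are $\exp(O(T\log k))$ such conditions. For large $k$, all the conditions hold together with positive probability.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:dim}}\label{app:dim}

\begin{proof}
Let $G$ be a random element of the $D$-dimensional space, with density proportional to $\omega(G)=e^{-\|G\|}$. Then $\|G\|$ has the Gamma distribution with mean and variance $D$. By Chebyshev's inequality, $\Prob[\|G\|\le(1+\delta)D]\ge3/4$. Take as prior the law of $G/((1+\delta)D)$ conditioned on this event.

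Suppose that $\Nid(1-3\delta)\le\delta D/p$. Run the corresponding method on the unconditioned function and rescale its output. This uses at most $\delta D$ scalar measurements. With probability at least $\frac23\cdot\frac34=\frac12$, it gives $\hat G$ with $\|\hat G-G\|\le\rho$, where $\rho=(1-2\delta)D$.

Condition on the seed and the answers. By induction on the measurements, $G$ then has density proportional to $\omega$ on an affine subspace $E$ of dimension $l\ge(1-\delta)D$. Let $B$ be the unit ball of the linear space parallel to $E$. Put
\[
 A=\{G\in E:\|G-\hat G\|\le\rho\},\qquad A_s=A\cap\{\omega\ge s\}.
\]
Since $A_s-A_s\subset2\rho B$, the Brunn--Minkowski inequality gives $\operatorname{vol}(A_s)\le\operatorname{vol}(\rho B)$. A second application gives, for $t>0$,
\[
 (1+t/\rho)^l\operatorname{vol}(A_s)\le\operatorname{vol}(A_s+tB)\le\operatorname{vol}\big(E\cap\{\omega\ge se^{-t}\}\big).
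\]
Integrating over $s>0$ shows that $A$ has conditional probability at most $e^t(1+t/\rho)^{-l}$.

Take $t=\delta D$ and $y=\delta/(1-\delta)$, so that $1+t/\rho=1/(1-y)$. Since $-\log(1-y)\ge y+y^2/2$, the probability is at most $e^{-\delta^2D/2}\le e^{-2}<\frac12$. This is a contradiction.
\end{proof}

\end{document}
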